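# Learning Nonlinear Recurrent Models from Noisy Measurements of the State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recurrent models whose nonlinearity is the gradient of a smooth convex function, when the state is seen only through unbiased noisy measurements. We give an efficient online estimator whose prediction error on a single trajectory is at most the root of a scalar Riccati equation. The guarantee needs no mixing, no excitation, and no knowledge of the noise beyond variance bounds. Among dimension-free bounds it is minimax optimal up to a constant factor, and its limit for long trajectories is exactly optimal. For deterministic, contractive, well-excited dynamics with a strongly monotone nonlinearity, the estimator recovers the weights at a nearly parametric rate. Finally, learning to simulate $H$ steps takes polynomial time for recurrent gain $1+O(\log H/H)$, and is cryptographically hard for gain $1+\omega(\log H/H)$.

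## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a known convex function with Lipschitz gradient. Starting from $x_0=y_0=0$, a hidden state $x_t$ and its measurement $y_t$ evolve as

$$
x_{t+1}=\nabla f(A_\star x_t+B_\star u_t)+w_{t+1},\qquad y_{t+1}=x_{t+1}+v_{t+1}. \tag{1}
$$

The inputs $u_t\in\mathbb R^p$ are observed and may depend on the past. The process noise $w_t$ and the measurement noise $v_t$ have conditional mean zero. The weights $A_\star\in\mathbb R^{n\times n}$ and $B_\star\in\mathbb R^{n\times p}$ are unknown.

**Problem.** From the inputs and the measurements alone, and in polynomial time, predict the states of (1) and estimate its weights.

The model covers every nondecreasing Lipschitz activation applied coordinatewise, such as ReLU and tanh. It also covers softmax and projections onto convex sets. The law of $v_t$ may depend on the state, so $y_t$ can be a vector of spike counts with mean $x_t$. Missing entries are included as well: reading one uniformly random coordinate of $x_t$ and multiplying it by $n$ gives an unbiased measurement of the whole vector.

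Measurement noise obstructs both standard approaches. Regressing $y_{t+1}$ on $(y_t,u_t)$, known as teacher forcing, is inconsistent. Even for a stable scalar linear system with i.i.d. centered inputs, it shrinks $A_\star$ by the factor $\mathbb Ex_t^2/(\mathbb Ex_t^2+\mathbb Ev_t^2)$. For nonlinear $\nabla f$, the bias depends on the entire noise law. Fitting a simulated trajectory to the measurements avoids noisy regressors, but is a nonconvex problem.

We write $C_\star=[A_\star\ \ B_\star]$ and $z_t=(x_t,u_t)$. A predictor computes $\hat x_{t+1}$ from $(y_s,u_s)_{s\le t}$, and its error is

$$
\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|x_t-\hat x_t\|^2 .
$$

Unmarked norms are Euclidean or spectral. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 1.1 Related work

The finite-sample theory of (1) has been developed for exactly observed states, that is, for $v_t=0$. Oymak (2019) analyzes stochastic gradient descent for strictly increasing activations and Gaussian inputs. Bahmani and Romberg (2020) formulate the nonlinearity as $\nabla f$. For contractive noiseless dynamics, they recover $C_\star$ by minimizing

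$$
\sum_t f(Cz_t)-\langle x_{t+1},Cz_t\rangle, \tag{2}
$$

which is a matching loss in the sense of Auer et al. (1995).

Foster et al. (2020) allow process noise. Using the GLMtron iteration of Kakade et al. (2011), they obtain excess prediction error of order $T^{-1/2}$, and of order $1/T$ when the slope of the activation is bounded below. Kowshik et al. (2021) and Ziemann and Tu (2022) remove or weaken the dependence on mixing. Each of these estimators uses the true state as a regressor.

Measurement noise is well understood for *linear* systems, where one can compete with the Kalman filter with polylogarithmic regret (Ghai et al., 2020; Tsiamis and Pappas, 2023). Those methods unroll the filter into a linear regression on past data, which is not possible for (1).

For nonlinear systems, Tobenkin et al. (2013) obtain consistent estimates by convex optimization from repeated experiments with independent measurement noise. Dogariu et al. (2025) apply spectral filtering to a broad class of marginally stable systems. Their rates involve a control-theoretic condition number, for which we know of no polynomial bound over the class (1).

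Our estimator combines established ideas. Using the model's own state as the regressor is the output-error method of linear adaptive identification, whose analysis rests on passivity (Landau, 1976; Ljung, 1977). Blending that state with the measurement is *generalized teacher forcing* (Doya, 1992; Hess et al., 2023), and is related to parameter estimation by synchronization (Parlitz, 1996). Hess et al. show that the blend prevents exploding gradients, and Tomonaga and Doya (2026) give a perturbation analysis of forcing schemes. The potential function in our proof comes from online convex optimization (Zinkevich, 2003; Hazan et al., 2007).

To our knowledge, no polynomial bound on time and samples was known for learning (1) with measurement noise, even for contractive ReLU or tanh networks. We prove such a bound, show that it is minimax optimal, and determine the gain at which efficient simulation becomes impossible.

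### 1.2 Proposed Estimator

The estimator uses an initial guess $C_0$, which may be zero, and a bound $b$ on $\|z_t\|$. Its parameters are $\alpha\in[0,1]$, $\eta>0$ and $\mu\ge0$. Let $\Pi_t$ be the Euclidean projection onto $\{x:\|x\|^2+\|u_t\|^2\le b^2\}$. Starting from $\hat x_0=0$, compute

$$
\begin{aligned}
\tilde x_t&=\Pi_t\big((1-\alpha)\hat x_t+\alpha y_t\big), &\tilde z_t&=(\tilde x_t,u_t),\\
\hat x_{t+1}&=\nabla f(C_t\tilde z_t), & V_t&=\eta^{-1}I+\mu\textstyle\sum_{s=0}^t\tilde z_s\tilde z_s^\top,\\
C_{t+1}&=C_t+(y_{t+1}-\hat x_{t+1})\tilde z_t^\top V_t^{-1}.
\end{aligned} \tag{3}
$$

The last line is a preconditioned gradient step on one term of (2), with $(\tilde z_t,y_{t+1})$ in place of $(z_t,x_{t+1})$. There is no backpropagation through time. Each step costs one evaluation of $\nabla f$ and $O((n+p)^2)$ arithmetic operations.

### 1.3 Assumptions

The constants $\rho,q\ge0$ and $\sigma,R,b>0$ below are known.

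**Assumption 1 (regularity of the model).** The function $f$ is convex and $\nabla f$ is $1$-Lipschitz. The weights satisfy $\|A_\star\|\le\rho$ and $\|C_\star-C_0\|_F\le R$.

Any other Lipschitz constant can be absorbed into the weights. We call $\rho$ the *gain*, and we allow it to exceed one. The assumption enters through the following inequality.

**Lemma 1.** For any matrix $C$ and vector $\tilde x$, let $\tilde z=(\tilde x,u_t)$ and $d=\nabla f(C_\star z_t)-\nabla f(C\tilde z)$. Then

$$
\|d\|^2\le\rho^2\|x_t-\tilde x\|^2+2\langle d,(C_\star-C)\tilde z\rangle .
$$

*Proof.* Cocoercivity of $\nabla f$ (Nesterov, 2004, Theorem 2.1.5) gives

$$
\|d\|^2\le\langle d,C_\star z_t-C\tilde z\rangle=\langle d,A_\star(x_t-\tilde x)\rangle+\langle d,(C_\star-C)\tilde z\rangle .
$$

Bound the first term by $\frac12\|d\|^2+\frac12\rho^2\|x_t-\tilde x\|^2$ and rearrange. ∎

Only the true matrix multiplies the state error, so the iterates $C_t$ need not define stable models. The remaining term is linear in $d$, so centered noise does not bias it.

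**Assumption 2 (unbiased noise).** The process $(x_t,y_t,u_t)$ is adapted to a filtration $(\mathcal F_t)$, and

$$
\mathbb E[w_{t+1}\mid\mathcal F_t]=0,\qquad \mathbb E[\|w_{t+1}\|^2\mid\mathcal F_t]\le q,
$$

$$
\mathbb E[v_{t+1}\mid\mathcal F_t,x_{t+1}]=0,\qquad \mathbb E[\|v_{t+1}\|^2\mid\mathcal F_t]\le\sigma^2 .
$$

**Assumption 3 (bounded trajectory).** Almost surely, $\|z_t\|\le b$ for all $t$.

The last assumption is used only for the hardness result. Kearns and Valiant (1994) derive it from the hardness of inverting RSA, and also from that of factoring Blum integers.

**Assumption 4 (hard threshold circuits).** For some constant $k$, no algorithm running in time $\mathrm{poly}(s)$ learns, under every input distribution and to expected error $1/10$, depth-$k$ threshold circuits with $s$ Boolean inputs, at most $s$ gates, and integer weights and thresholds bounded by $s$.

## 2 Main results

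Put $\delta=Rb/\sqrt T$, and let $P_T$ be the unique positive root of

$$
P=\frac{\rho^2\sigma^2P}{P+\sigma^2}+q+2\delta\sqrt{P+\sigma^2}. \tag{4}
$$

Let $P_\infty$ be the largest nonnegative root when $\delta=0$. By Lemma 5 in the appendix, $P_T$ decreases to $P_\infty$ as $T\to\infty$.

**Theorem 1 (prediction).** Under Assumptions 1–3, the estimator (3) with

$$
\mu=0,\qquad\alpha=\frac{P_T}{P_T+\sigma^2},\qquad\eta=\frac{\delta}{b^2\sqrt{P_T+\sigma^2}}
$$

satisfies $\mathcal E_T\le P_T$.

For $\delta=0$, equation (4) is the Riccati equation of the Kalman filter for a *known linear* system with $A_\star=\rho I$. The nonlinearity therefore adds nothing to the bound. Ignorance of the weights acts as extra process noise with variance of order $T^{-1/2}$.

To state optimality, fix $\rho,\sigma,q,R,b$. Let $\mathcal M_T$ be the supremum, over $n,p,f,C_0$, of the minimax value of $\mathcal E_T$ under Assumptions 1–3. Predictors in this definition may use unlimited computation.

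**Theorem 2 (optimality).** If $R\ge1$, $b\ge14\sqrt{P_\infty+\sigma^2}$ and $\delta\le\sigma$, then

$$
\max\{P_\infty,\,cP_T\}\le\mathcal M_T\le P_T
$$

for an absolute constant $c>0$. Moreover,

$$
\mathcal M_T\asymp P_\infty+\min\Big\{\frac{\sigma\delta}{(1-\rho)_+},\ \sigma^{3/2}\delta^{1/2}\Big\}.
$$

For deterministic dynamics, $q=0$, we have $P_\infty=(\rho^2-1)_+\sigma^2$. The optimal error thus decays as $T^{-1/2}$ for $\rho<1$ and as $T^{-1/4}$ for $\rho=1$. For $\rho>1$ it converges to exactly $(\rho^2-1)\sigma^2$. In that case the forcing strength $\alpha$ tends to $1-\rho^{-2}$, which exceeds the value $1-\rho^{-1}$ needed to keep products of Jacobians bounded (Hess et al., 2023).

Theorem 2 allows the dimensions to grow with $T$. In fixed dimensions, strong convexity gives faster rates and identifies the weights. Let $\Sigma=\sum_{t<T}z_tz_t^\top$.

**Theorem 3 (identification).** Suppose that Assumptions 1–3 hold with $q=0$ and $\rho\le1$, and that $f$ is $\lambda$-strongly convex. Choose $\alpha$ with $\kappa:=1-\rho^2(1-\alpha)^2>0$, and set $\eta=\kappa/(4b^2)$, $\mu=\lambda^2\kappa/16$ and

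$$
K=\frac{3\alpha^2\sigma^2T}{\kappa}+\frac{8R^2b^2+32\lambda^{-2}\sigma^2(n+p)\log(1+T)}{\kappa^2}.
$$

Then $\mathcal E_T\le K/T$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,

$$
\lambda_{\min}(\Sigma)\ge\frac{16K}{\beta}\quad\Longrightarrow\quad\|C_T-C_\star\|_F^2\le\frac{64K}{\lambda^2\beta\,\lambda_{\min}(\Sigma)} .
$$

The matrix $\Sigma$ is the Gram matrix of the true trajectory. Excitation bounds proved for noiseless models, such as Theorem 1 of Bahmani and Romberg (2020), concern the same matrix.

Suppose that $\lambda_{\min}(\Sigma)$ grows linearly in $T$, and write $\sigma^2=n\sigma_0^2$. For $\rho<1$, taking $\alpha=0$ gives squared error of order $\sigma_0^2n(n+p)\log T/T$, the parametric rate up to a logarithm. For $\rho=1$, taking $\alpha=T^{-1/3}$ gives order $T^{-1/3}\log T$.

Our last result concerns prediction without measurements at test time. Let $q=0$. The learner sees $N$ i.i.d. episodes of (1), each of length $H$. The inputs of an episode are drawn at its start from an arbitrary unknown distribution. The learner returns a map from input sequences to $\hat x_1,\dots,\hat x_H$. Its *simulation error* is $H^{-1}\sum_t\mathbb E\|x_t-\hat x_t\|^2$ on a fresh episode, averaged also over training.

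**Theorem 4 (threshold for simulation).**

(a) Suppose that each episode satisfies Assumptions 1–3. Put $\Gamma=\sum_{j<H}\rho^{2j}$ and $D=\Gamma Rb/\sqrt N$. One pass over the data, using $O(NHn(n+p))$ operations and $NH$ evaluations of $\nabla f$, achieves simulation error at most $4D(D+\sigma)$. In particular, error $\varepsilon$ is reached in polynomial time if $\rho\le1+O(\log H/H)$.

(b) Let $\rho(H)\in[1,2]$ be an efficiently computable rational sequence with $\rho(H)=1+\omega(\log H/H)$. Under Assumption 4, no algorithm reaches simulation error $\varepsilon$ for all models of gain $\rho(H)$ in time $\mathrm{poly}(n,p,H,R,b,1/\varepsilon)$. This holds for ReLU, $C_0=0$, and isotropic Gaussian noise with any fixed $\sigma>0$.

The obstacle in (b) is computational. A simulation with weights $C$ has errors obeying $\|e_{t+1}\|\le\rho\|e_t\|+b\|C-C_\star\|_F$. A net of the weight ball with resolution $2^{-H}\sqrt\varepsilon/b$ therefore contains a model with error at most $\varepsilon$. The logarithm of its size is polynomial, so least squares over the net needs only polynomially many episodes.

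These results have three limits. For $q>0$ we guarantee prediction but not identification. Optimality is over the class, and a particular system may admit a better filter. Finally, units that are never measured fall outside Assumption 2.

## 3 Proofs of the main results

For the estimator (3), define

$$
e_t=x_t-\hat x_t,\qquad\tilde e_t=x_t-\tilde x_t,\qquad\Delta_t=C_\star-C_t,\qquad r_t=\Delta_t\tilde z_t .
$$

Also put $S=T\mathcal E_T$, $\ell_t=\tilde z_t^\top V_t^{-1}\tilde z_t$ and $\Phi_t=\operatorname{tr}(\Delta_tV_{t-1}\Delta_t^\top)$, where $V_{-1}=\eta^{-1}I$. Note that $\ell_t\le\eta b^2$. The lemmas in this section are proved in Appendix A.

**Lemma 2 (energy inequality).** Under Assumptions 1–3, $S$ is finite,

$$
\sum_{t<T}\mathbb E\|\tilde e_t\|^2\le(1-\alpha)^2S+\alpha^2\sigma^2T, \tag{5}
$$

and

$$
S+\mathbb E\Phi_T\le\big(\rho^2(1-\alpha)^2+\eta b^2\big)S+(\rho^2\alpha^2\sigma^2+q)T+\frac{R^2}\eta+\sum_{t<T}\mathbb E\big(\mu\|r_t\|^2+\sigma^2\ell_t\big). \tag{6}
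$$

**Proof of Theorem 1.** With $\mu=0$, inequality (6) gives $\mathcal E_T\le\psi(\mathcal E_T)$, where

$$
\psi(P)=\rho^2\big((1-\alpha)^2P+\alpha^2\sigma^2\big)+q+\frac{R^2}{\eta T}+\eta b^2(P+\sigma^2).
$$

At $P=P_T$, the first term equals $\rho^2\sigma^2P_T/(P_T+\sigma^2)$. Each of the last two terms equals $\delta\sqrt{P_T+\sigma^2}$. Hence $\psi(P_T)=P_T$ by (4).

The function $\psi$ is affine and $\psi(0)>0$, so its slope is less than one. Therefore $\mathcal E_T\le\psi(\mathcal E_T)$ implies $\mathcal E_T\le P_T$. ∎

**Proof of Theorem 2.** Set

$$
m=\min\big\{1/(1-\rho)_+,\ \sqrt{\sigma/\delta}\big\}\ge1 .
$$

We use two lower bounds, both under the hypotheses of the theorem.

**Lemma 3 (cost of filtering).** $\mathcal M_T\ge P_\infty$.

**Lemma 4 (cost of learning).** $\mathcal M_T\gtrsim m\sigma\delta$.

Theorem 1 and Lemma 5 give $\mathcal M_T\le P_T\lesssim\max\{P_\infty,m\sigma\delta\}$. Combining this with Lemmas 3 and 4 proves both claims. ∎

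**Proof of Theorem 3.** Since $q=0$, we have $e_{t+1}=\nabla f(C_\star z_t)-\nabla f(C_t\tilde z_t)$. Strong convexity gives $\lambda\|A_\star\tilde e_t+r_t\|\le\|e_{t+1}\|$. Using $\lambda,\rho\le1$ and (5), we obtain

$$
\mu\sum_{t<T}\mathbb E\|r_t\|^2\le\frac{2\mu}{\lambda^2}\big(2S+\alpha^2\sigma^2T\big)=\frac\kappa4S+\frac\kappa8\alpha^2\sigma^2T .
$$

Next, $\det V_{t-1}/\det V_t=1-\mu\ell_t$ and $\mu\eta b^2\le1$. Hence

$$
\mu\sum_{t<T}\ell_t\le\log\frac{\det V_{T-1}}{\det V_{-1}}\le(n+p)\log(1+T).
$$

Substituting both bounds into (6) yields

$$
\frac\kappa2S+\mathbb E\Phi_T\le\frac\kappa2K, \tag{7}
$$

so $\mathcal E_T\le K/T$.

Let $Z$ and $\tilde Z$ have columns $z_t$ and $\tilde z_t$ for $t<T$. By (5), (7) and $\Phi_T\ge\mu\|\Delta_T\tilde Z\|_F^2$,

$$
\mathbb E\|Z-\tilde Z\|_F^2\le2K,\qquad\mathbb E\|\Delta_T\tilde Z\|_F^2\le8K/\lambda^2 .
$$

By Markov's inequality, with probability at least $1-\beta$ these squared norms are at most $4K/\beta$ and $16K/(\lambda^2\beta)$. On that event, $\lambda_{\min}(\Sigma)\ge16K/\beta$ implies

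$$
\lambda_{\min}^{1/2}(\tilde Z\tilde Z^\top)\ge\lambda_{\min}^{1/2}(\Sigma)-\|Z-\tilde Z\|_F\ge\tfrac12\lambda_{\min}^{1/2}(\Sigma).
$$

The claim follows from $\|\Delta_T\tilde Z\|_F^2\ge\lambda_{\min}(\tilde Z\tilde Z^\top)\|\Delta_T\|_F^2$. ∎

**Proof of Theorem 4(a).** Run the state recursion in (3) through an episode with $\alpha=0$ and fixed weights $C$. This uses only the inputs. Let $\mathcal L(C)$ be its simulation error. Since $\|\tilde e_t\|\le\|e_t\|$, Lemma 1 gives

$$
\|e_{t+1}\|^2-\rho^2\|e_t\|^2\le2\langle e_{t+1},(C_\star-C)\tilde z_t\rangle. \tag{8}
$$

Define $\gamma_H=0$ and $\gamma_{t-1}=1+\rho^2\gamma_t$, so that $0\le\gamma_t\le\gamma_0=\Gamma$. Multiply (8) by $\gamma_t$ and sum over $0\le t<H$. As $e_0=0$, the left side becomes $\sum_{t=1}^H\|e_t\|^2$. By Assumption 2, the observable matrix

$$
G=\sum_{t<H}\gamma_t(y_{t+1}-\hat x_{t+1})\tilde z_t^\top
$$

therefore satisfies

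$$
2\,\mathbb E\langle G,C_\star-C\rangle\ge H\mathcal L(C),\qquad\mathbb E\|G\|_F^2\le\Gamma^2b^2H^2\big(\mathcal L(C)+\sigma^2\big).
$$

The second bound uses the Cauchy–Schwarz inequality.

Start at $C_0$ and update $C\leftarrow C+\eta G$ after each episode, with $\eta=\zeta/(\Gamma^2b^2H)$ and $\zeta=\min\{1/2,D/\sigma\}$. Conditionally on the current $C$,

$$
\mathbb E\|C+\eta G-C_\star\|_F^2\le\|C-C_\star\|_F^2-\eta H\big((1-\zeta)\mathcal L(C)-\zeta\sigma^2\big).
$$

Return one of the $N$ matrices used, chosen uniformly at random. Summing over episodes shows that its expected error is at most

$$
2\big(D^2/\zeta+\zeta\sigma^2\big)\le4D(D+\sigma).
$$

Finally, $\Gamma=H^{O(1)}$ when $\rho\le1+O(\log H/H)$. ∎

**Proof of Theorem 4(b).** The network will evaluate a circuit far below the noise level and then amplify only its output.

Let $F:\{0,1\}^s\to\{0,1\}$ be a circuit as in Assumption 4. After adding identity and dummy gates, we may assume that each layer reads only the previous one and has a known polynomial width. For integer $j$,

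$$
\mathbf 1\{j\ge1\}=(j)_+-(j-1)_+ .
$$

Use two units per gate and one constant unit per layer. Then $F(\xi)$ is computed from $(\xi,1)$ by a bias-free ReLU network with matrices $W_1,\dots,W_{k+1}$. Its last layer is a single unit, and $\|W_i\|_F\le M$ for a known $M=\mathrm{poly}(s)$.

Take $H=s>k+1$ and $\rho=\rho(H)$, and put

$$
\tau=M^{k+1}\rho^{k+1-H}.
$$

Since $\rho\le2$ and $\rho^H=H^{\omega(1)}$, we have $\tau=s^{-\omega(1)}$.

Divide the state into $H$ blocks. The first $k+1$ blocks are the layers above, and each later block is a single unit. The only nonzero weights are the following:

- $B_\star$ maps the input to block $1$ by $\tau W_1/M$.
- For $2\le i\le k+1$, $A_\star$ maps block $i-1$ to block $i$ by $W_i/M$.
- For $i>k+1$, $A_\star$ maps block $i-1$ to block $i$ by the scalar $\rho$.

The matrix $A_\star$ is block subdiagonal, so its norm is the largest block norm, which is at most $\rho$. Use $u_0=(\xi,1)$ and $u_t=0$ afterwards. Then $n,p,R,b$ are all polynomial in $s$.

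At time $t$, only block $t$ can be nonzero. For $t\le k$, we have $\|x_t\|\le\tau\sqrt{s+1}$. For $t>k$, positive homogeneity of ReLU shows that block $t$ equals $\rho^{t-H}F(\xi)$.

Given a labeled example $(\xi,F(\xi))$, form an episode as follows. Use zero for the first $k$ states and the exact values for the others, and add independent $\mathcal N(0,\sigma^2I/n)$ noise. This episode is within total variation distance

$$
\tau\sqrt{nk(s+1)}/\sigma=s^{-\omega(1)}
$$

of a true one. The distance remains negligible for polynomially many episodes. The Gaussians can be sampled efficiently, with negligible error, to the precision the learner reads.

Run a supposed polynomial-time learner with $\varepsilon=1/(100H)$. When trained on true episodes, it predicts block $H$ of $x_H$ with mean squared error at most $1/100$. Thresholding at $1/2$ then predicts $F(\xi)$ with error at most $1/25$. Training on the constructed episodes changes this probability by $o(1)$, which contradicts Assumption 4. ∎

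## A Proofs for technical lemmas

**Proof of Lemma 2.** The vectors $\tilde z_t$ and the matrices $V_t$ and $V_t^{-1}$ are bounded, and $\nabla f$ is Lipschitz. By induction, $C_t$ and $\hat x_t$ are square integrable, so all expectations below are finite.

The set onto which $\Pi_t$ projects is convex and contains $x_t$. Thus

$$
\|\tilde e_t\|\le\|(1-\alpha)e_t-\alpha v_t\|\qquad(t\ge1).
$$

Assumption 2 gives $\mathbb E\langle e_t,v_t\rangle=0$. Together with $\tilde e_0=0$, this proves (5).

Let $d_t=\nabla f(C_\star z_t)-\hat x_{t+1}$ and $g_t=y_{t+1}-\hat x_{t+1}$. Then $e_{t+1}=d_t+w_{t+1}$ and $g_t=e_{t+1}+v_{t+1}$. The variables $d_t$, $r_t$ and $\ell_t$ are $\mathcal F_t$-measurable. Lemma 1 and Assumption 2 therefore give

$$
\mathbb E\|e_{t+1}\|^2\le q+\rho^2\,\mathbb E\|\tilde e_t\|^2+2\,\mathbb E\langle g_t,r_t\rangle. \tag{9}
$$

Expanding $\Delta_{t+1}=\Delta_t-g_t\tilde z_t^\top V_t^{-1}$ in the definition of $\Phi_{t+1}$ gives

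$$
2\langle g_t,r_t\rangle=\Phi_t-\Phi_{t+1}+\mu\|r_t\|^2+\ell_t\|g_t\|^2. \tag{10}
$$

By Assumption 2 again,

$$
\mathbb E\big[\ell_t\|g_t\|^2\big]\le\eta b^2\,\mathbb E\|e_{t+1}\|^2+\sigma^2\,\mathbb E\ell_t .
$$

Insert this and (10) into (9), and sum over $t<T$. Using (5) and $\Phi_0\le R^2/\eta$ gives (6). ∎

**Proof of Lemma 3.** Take $f(x)=\|x\|^2/2$ and $p=n+1$. For a vector $\theta\in\mathbb R^n$, set

$$
A_\star=\rho I,\qquad B_\star=[-\rho I\ \ \theta/b],\qquad u_0=(0,b),\qquad u_t=(y_t,0)\quad(t\ge1).
$$

Let $C_0$ be the value of $C_\star$ at $\theta=0$. Then

$$
x_1=\theta+w_1,\qquad x_{t+1}=\rho(x_t-y_t)+w_{t+1}=w_{t+1}-\rho v_t\quad(t\ge1).
$$

First let $\theta$, $w_t$ and $v_t$ be independent centered Gaussians with covariances $(P_\infty-q)I/n$, $qI/n$ and $\sigma^2I/n$. By Gaussian conditioning, the covariance of $x_t$ given $y_1,\dots,y_{t-1}$ is $\pi_tI/n$, where

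$$
\pi_1=P_\infty,\qquad\pi_{t+1}=\frac{\rho^2\sigma^2\pi_t}{\pi_t+\sigma^2}+q .
$$

Hence $\pi_t=P_\infty$ for all $t$, and every predictor has Bayes error at least $P_\infty$.

To enforce boundedness, replace each of these Gaussian vectors by zero if its squared norm exceeds four times its expected squared norm. Assumption 2 still holds, by symmetry. We now have $\|\theta\|\le2\sqrt{P_\infty}\le Rb$ and $\|z_0\|=b$. For $t\ge1$,

$$
\|z_t\|\le8\sqrt{P_\infty}+(4\rho+2)\sigma\le14\sqrt{P_\infty+\sigma^2}\le b,
$$

where the middle inequality uses Lemma 5. Thus Assumptions 1 and 3 also hold.

By Chebyshev's inequality, the two systems agree up to time $T$ except with probability $O(T/n)$. We may restrict predictors to the ball of radius $b$, since projection cannot increase their error on the truncated system. The Gaussian states have fourth moments $O(b^4)$. By Cauchy–Schwarz, the Bayes error on the truncated system is at least $P_\infty-O(b^2\sqrt{T/n})$. Letting $n\to\infty$ proves the lemma. ∎

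**Proof of Lemma 4.** We use Assouad's hypercube method. Take $n=1$, $f(x)=x^2/2$, $w_t=0$ and independent $v_t\sim\mathcal N(0,\sigma^2)$. Set

$$
a=1-\frac1m,\qquad L=\Big\lfloor\frac{\sigma}{m\delta}\Big\rfloor,\qquad p=\Big\lfloor\frac T{2L}\Big\rfloor,\qquad\theta=\delta\sqrt{L/2}.
$$

The definition of $m$ gives $0\le a\le\rho$ and $\sigma/(m\delta)\ge m\ge1$. Hence $L\ge\sigma/(2m\delta)\ge m/2$. Also $2L\le2\sigma\sqrt T/(Rb)\le T$, so $p\ge T/(4L)$.

Let $A_\star=a$ and $B_\star=(2\theta/b)(\epsilon_1,\dots,\epsilon_p)$, with independent uniform signs $\epsilon_j$. For $C_0=[a\ \ 0]$,

$$
\|C_\star-C_0\|_F^2=2pLR^2/T\le R^2 .
$$

Divide the first $2pL$ steps into $p$ blocks of length $2L$. In block $j$, only coordinate $j$ of the input is used. It equals $b/2$ for $L$ steps and then $-a^Lb/2$ for $L$ steps. All later inputs are zero.

Starting from zero, the states in block $j$ are $\epsilon_jh_1,\dots,\epsilon_jh_{2L}$, where

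$$
h_i=m\theta(1-a^i),\qquad h_{L+i}=m\theta(a^i-a^L)\qquad(1\le i\le L).
$$

Since $h_{2L}=0$, every block starts from zero and the blocks are independent. Furthermore,

$$
\sum_ih_i^2\le2Lm^2\theta^2=L^2m^2\delta^2\le\sigma^2 .
$$

In particular $\|z_t\|\le\sigma+b/2\le b$.

The two possible laws of the measurements in a block are $\mathcal N(\pm h,\sigma^2I)$. Their total variation distance is at most $\mathbb P(|\mathcal N(0,1)|\le1)<0.7$. Since $(\hat x-h_i)^2+(\hat x+h_i)^2\ge2h_i^2$, any estimate of $\epsilon_jh_i$ has Bayes error at least $0.3h_i^2$, even if it uses all the measurements.

For $L/2\le i\le L$, we have $h_i\ge m\theta(1-e^{-1/4})$. These times make up at least $pL/2\ge T/8$ of the trajectory. The Bayes value of $\mathcal E_T$ is therefore at least a constant times

$$
m^2\theta^2=m^2\delta^2L/2\ge m\sigma\delta/4 .\qquad∎
$$

## B Auxiliary lemma

**Lemma 5 (the Riccati root).** We have $\rho^2\sigma^2\le P_\infty+\sigma^2$. For $\delta>0$, equation (4) has a unique positive root $P_T$, which decreases to $P_\infty$ as $T\to\infty$. If $\delta\le\sigma$, then $P_T\lesssim\max\{P_\infty,m\sigma\delta\}$, with $m$ as in the proof of Theorem 2.

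*Proof.* If $P_\infty>0$, dividing its defining equation by $P_\infty$ gives the first claim. If $P_\infty=0$, then $q=0$. In that case $\rho\le1$, since otherwise $(\rho^2-1)\sigma^2$ would be a larger root.

The right side of (4), divided by $P$, decreases strictly from $\infty$ to $0$ on $(0,\infty)$ and increases with $\delta$. So the positive root is unique, increases with $\delta$, and exceeds $P_\infty$.

Put $Q=P_T+\sigma^2$. Subtracting the equations for $P_T$ and $P_\infty$ gives

$$
(P_T-P_\infty)\Big(1-\frac{\rho^2\sigma^2}{P_\infty+\sigma^2}\cdot\frac{\sigma^2}Q\Big)=2\delta\sqrt Q .
$$

The first fraction is at most $\min\{1,\rho^2\}$. Hence

$$
(P_T-P_\infty)\max\{P_T/Q,\ (1-\rho)_+\}\le2\delta\sqrt Q. \tag{11}
$$

It follows that $(P_T-P_\infty)^2\le2\delta Q^{3/2}$, which tends to zero as $T\to\infty$.

For the last claim we may assume $P_T>2P_\infty$. Then (11) gives

$$
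P_T^2\le4\delta Q^{3/2},\qquad(1-\rho)_+P_T\le4\delta\sqrt Q .
$$

When $\delta\le\sigma$, the first inequality forces $Q\le20\sigma^2$. Substituting this into both inequalities yields

$$
P_T\lesssim\min\Big\{\sigma^{3/2}\delta^{1/2},\ \frac{\sigma\delta}{(1-\rho)_+}\Big\}=m\sigma\delta .\qquad∎
$$
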